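# On Coordinated Primal-Dual Interior-Point Methods with Polylogarithmic Complexity under Random Coupling

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies convex linear and quadratic programs (LP-QP) in which $M$ agents, each with one nonnegative variable and its own cost, are coupled by $p$ linear equations. For primal-dual interior-point (PDIP) methods with bounded non-uniform complementarity perturbations, Bitlislioğlu and Jones proved an $\mathcal O(M\log(1/\epsilon))$ iteration bound. We show that if the row space of the coupling matrix is uniformly random, a regularized coordinated method with state-dependent perturbations reaches duality gap $\epsilon$ with probability at least $1-\epsilon/M$, using a number of linear solves and communication rounds that is polylogarithmic in $M\chi/\epsilon$. Here $\chi$ bounds the magnitude of the local data. The result holds for every $1\le p<M$, and for any quadratic coefficients and strictly feasible primal-dual start chosen independently of the row space. We also show that, in the same model, the scheme with bounded perturbations can need $\Omega(M^{1/6}/\log^3M)$ iterations. The exponent of the logarithm in the upper bound is large and has not been optimized.**

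## I. Introduction

Consider the multi-agent problem

$$
\min_{x}\ \sum_{j=1}^M\Big(\tfrac12q_jx_j^2+c_jx_j\Big)\qquad\text{s. t.}\qquad x\ge0,\quad Dx=d, \tag{1}
$$

where $q_j\ge0$ and $D\in\mathbb R^{p\times M}$. Agent $j$ owns $x_j$ and its cost, and a central agent owns the coupling constraint. This is the case of the problem in [4] with scalar agents and nonnegativity constraints. For $q=0$ it is the standard form LP.

In a coordinated method, every solve with the Newton matrix costs a round of communication. Bitlislioğlu and Jones [4] reduce communication by letting agents choose their own perturbations of the complementarity conditions. Their Theorem 1 gives $\mathcal O(M\log(1/\epsilon))$ iterations for convex QPs, provided that the perturbations stay within constant factors of one another. Other PDIP methods need $\mathcal O(\sqrt M\log(1/\epsilon))$ iterations [1], [13]. For LPs, Lee and Sidford [12] replace $\sqrt M$ by $\sqrt p$, up to logarithms. Jiang, Kyng and Zöcklein [10] use only logarithmically many matrix inversions, but each is followed by polynomially many inner steps.

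The published bounds that we know for random problems are also polynomial. For models of the kind proposed by Todd [15], Ye [17] obtains $\mathcal O(\sqrt M\log M)$ iterations, and Anstreicher et al. [2] obtain $\mathcal O(M\log M)$ from an infeasible start. Smoothed analysis [6] retains the factor $\sqrt M$. Mizuno, Todd and Ye [13] anticipated a logarithmic dependence on $M$, under the heuristic assumption that the scaled coupling subspace is uniformly random at every iteration.

We assume only that the unscaled coupling subspace is uniformly random, and prove a polylogarithmic bound on the total number of solves. The agents may have very different scales, the start need not be centered, and $p/M$ is unrestricted. The method differs from that of [4] in two ways: its perturbations may vary by large factors between agents, and its intermediate points solve a regularized problem. Section III-D shows that the scheme of [4] cannot achieve such a bound. We make no claim for worst-case couplings or for general local constraints.

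Several ingredients are borrowed. Perturbations that follow leverage scores, with an exponent just below one, come from [12]. Primal-dual regularization is standard [8]. Extending a barrier quadratically outside a trusted interval appears in [11], and recentering with a fixed matrix appears in [10]. The analysis uses a Kac–Rice change of variables [3] and a leave-one-out argument as in [7].

## II. Preliminaries

Let $Q=\operatorname{diag}(q)$ and $\mathcal W=\operatorname{range}(D^T)$. A point $(x,\lambda,\gamma)$ is strictly feasible if

$$
Dx=d,\qquad Qx+c+D^T\gamma=\lambda,\qquad x,\lambda>0. \tag{2}
$$

Its duality gap is $\eta=x^T\lambda$. We use the following assumptions.

*Assumption 1:* $D$ has full row rank, $1\le p<M$, and a strictly feasible point $(x^0,\lambda^0,\gamma^0)$ with gap $\eta_0$ is given.

*Assumption 2:* A number $\chi\ge1$ is given with $1/\chi\le x_j^0,\lambda_j^0\le\chi$ and $q_j\le\chi$ for all $j$.

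*Assumption 3:* The vectors $q,x^0,\lambda^0$ are fixed, and $\mathcal W$ is uniformly distributed among the $p$-dimensional subspaces of $\mathbb R^M$.

Replacing $c$ by $c+D^T\gamma^0$ changes the cost by a constant on the feasible set. We therefore take $\gamma^0=0$, so that $d=Dx^0$ and $c=\lambda^0-Qx^0$. Assumption 3 holds when $D$ has independent standard Gaussian entries.

### A. Primal-dual interior point method

The scheme of [4] keeps (2) and takes steps of size at most one along directions that satisfy

$$
\lambda_j\Delta x_j+x_j\Delta\lambda_j=x_j\lambda_j(\xi_j-1). \tag{3}
$$

With $\hat\eta=\eta/M$, its iterates lie in the symmetric neighborhood $\mathcal N_s$, where $\psi\hat\eta\le x_j\lambda_j\le\hat\eta/\psi$. For some $\bar c\in(0,1)$, its perturbations obey

$$
\textstyle\sum_j\xi_jx_j\lambda_j=\bar c\,\eta,\qquad \phi\bar c\hat\eta\le\xi_jx_j\lambda_j\le\bar c\hat\eta/\phi. \tag{4}
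$$

The numbers $\psi,\phi\in(0,1)$ are constants.

### B. Conventions and cited results

Fix $\epsilon\in(0,1]$ and put $L=\log(M\chi/\epsilon)+L_0$, where $L_0$ is a large absolute constant. The symbols $\lesssim$ and $\asymp$ hide constants, and $\lessapprox$ hides a fixed power of $L$. An event holds with high probability (w.h.p.) if it fails with probability at most $e^{-AL}$. Any fixed $A$ is allowed, at the cost of larger hidden constants and a larger $L_0$. Unions of $e^{\mathcal O(L)}$ failure events are thus harmless.

For a standard Gaussian vector $g$ and $X\succeq0$, we have $g^TXg\lesssim\operatorname{tr}X+L\|X\|$ w.h.p. We also use three classical results.

* **Browder [5].** If $\Psi:I\times B\to B$ is continuous, $I$ is a compact interval and $B$ is a compact box, then $\{(t,\tau):\Psi(t,\tau)=\tau\}$ has a connected subset whose projection is all of $I$.
* **Samuels [14].** If $Z$ is a sum of independent Bernoulli variables and $i\le\mathbb EZ$ is a positive integer, then $\mathbb P(Z=i-1)\le\mathbb P(Z=i)$.
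* **Gordon [9], [16].** If a subset of the unit sphere has Gaussian width at most $c_*\sqrt n$, a uniformly random subspace of codimension $n$ misses it with probability at least $1-2e^{-c_*n}$. Here $c_*>0$ is absolute.

## III. Coordinated primal-dual interior point method

### A. Regularization and non-uniform perturbation

Let $C_0,\dots,C_5$ be absolute constants, each sufficiently large relative to its predecessors. The method has eight parameters,

$$
\pi=(\log\delta,\tau),\qquad \tau=(\log\zeta,\log r_-,\log r_+,\log\omega_0,\dots,\log\omega_3).
$$

They range over the box $\mathcal B$ given by

$$
e^{-C_0L}\le\delta\le\tfrac12,\quad|\log\zeta|\le C_1L,\quad|\log r_\pm|\le C_2L,\quad|\log\omega_i|\le C_4L.
$$

The regularization weights are $a=\delta\zeta$ and $b=\delta/\zeta$. Agent $j$ defines the following functions of the ratio $\rho=\lambda_j/x_j$:

$$
k_j=\frac{1+b(q_j+\rho)}{a+q_j+\rho},\quad
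\sigma_j=\frac{\rho}{(1+b(q_j+\rho))(a+q_j+\rho)},\quad
T_j^\pm=\frac{r_\pm k_j}{1+r_\pm k_j}.
$$

Note that $b<k_j<1/a$ and $\sigma_j\le1$, and that $d\log k_j/d\log\rho=-(1-\delta^2)\sigma_j$. The perturbation is built from four profiles,

$$
\begin{aligned}
F_j^0&=T_j^+(1-T_j^-), & F_j^1&=\sigma_j(T_j^-)^2k_j^{-1}\big((x_j^0)^2+b^2c_j^2\big),\\
F_j^2&=\sigma_j(1-T_j^+)^2k_j\big(c_j^2+a^2(x_j^0)^2\big), & F_j^3&=\sigma_j\big(a(x_j^0)^2+bc_j^2\big),
\end{aligned}
$$

as

$$
\beta_j(\rho)=\sum_{i=0}^3\omega_i\tilde F_j^i,\qquad \tilde F_j^i=\big(F_j^i+e^{-C_3L}\big)^{1-1/L}\asymp F_j^i+e^{-C_3L}.
$$

Each of $F^1_j,F^2_j,F^3_j$ is a multiple of $\rho$ divided by two positive nondecreasing affine functions of $\rho$. The profile $F^0_j$ has the same form as a function of $k_j$. Hence $\alpha_j:=d\log\beta_j/d\log\rho$ satisfies $|\alpha_j|\le1-1/L$. At fixed $\rho$, the derivatives of $\log\beta_j$ with respect to $\pi$ are $\mathcal O(1)$.

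The regularized and perturbed KKT system is

$$
x-x^0=y+b\mu,\qquad\lambda-\lambda^0-Q(x-x^0)=\mu+ay,\qquad x_j\lambda_j=\beta_j(\lambda_j/x_j), \tag{5}
$$

$$
y\in\mathcal W^\perp,\qquad\mu=D^T\gamma\in\mathcal W, \tag{6}
$$

with $x,\lambda>0$. Equations (5) are local. Along them $x_j=\sqrt{\beta_j/\rho}$ and $\lambda_j=\sqrt{\beta_j\rho}$, so $d\lambda_j=-\rho_j'dx_j$ with $\rho_j'=\rho(1+\alpha_j)/(1-\alpha_j)$. They therefore define a smooth decreasing bijection $y_j=Y_j(\mu_j)$ of $\mathbb R$. Its slope is $-k_j'$, where

$$
k_j':=k_j(\rho_j')\in(b,1/a),\qquad 1/(2L)\le k_j'/k_j\le2L. \tag{7}
$$

By strong monotonicity, $DY(D^T\gamma)=0$ has exactly one root, so (5), (6) has exactly one solution.

At this solution put $E_a=a\|y\|^2$, $E_b=b\|\mu\|^2$ and $E=E_a+E_b$. Taking the inner product of the first two equations of (5) gives

$$
E+x^T\lambda^0+\lambda^Tx^0\le\eta_0+\textstyle\sum_j\beta_j. \tag{8}
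$$

Since $|\log\beta_j|=\mathcal O(L)$, it follows that $|\log x_j|+|\log\lambda_j|=\mathcal O(L)$ on $\mathcal B$. By the implicit function theorem, the first and second derivatives of $(\log x,\log\lambda,y,\mu)$ in $\pi$ are at most $e^{\mathcal O(L)}$.

### B. Coordinated step

A *trial* at $\pi$ takes a scaling $\bar K=\operatorname{diag}(\bar k)\succ0$ as input. Agent $j$ keeps $Y_j$ on the interval where $|\log(k_j/\bar k_j)|\le1$, and extends it continuously outside with slope $-\bar k_j$. Call the result $\bar Y_j$. The trial is rejected if one of these intervals is empty. Otherwise, starting from $\gamma=0$, the central agent performs $\mathcal O(L^3)$ steps

$$
\gamma\leftarrow\gamma+\frac1{6L}(D\bar KD^T)^{-1}D\bar Y(D^T\gamma). \tag{9}
$$

The matrix here is the Schur complement of the coordinated Newton system of [4], with $\mathbf P=\bar K^{-1}$. Each step takes one round, in which each agent receives and returns one number. We work in real arithmetic, and regard the inversion of a scalar monotone function as a local operation.

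Let $P_{\mathcal W}$ be the orthogonal projector onto $\mathcal W$. The trial is *accepted* if $\|P_{\mathcal W}Y(\mu)\|\le e^{-C_5L}$ at the final $\mu=D^T\gamma$.

*Lemma 1:* If the exact solution at $\pi$ has $|\log(k_j/\bar k_j)|\le1$ for all $j$, the trial is accepted. Every accepted trial gives $\mu$ and $Y(\mu)$ to accuracy $e^{-C_5L/2}$, and each $\log k_j$ to accuracy $0.1$.

*Proof:* By (7), the slopes of $-\bar Y_j$ lie in $[\bar k_j/(6L),6L\bar k_j]$. So (9) is gradient descent with condition number at most $36L^2$ in the norm $\|\bar K^{1/2}D^T\gamma\|$. Under the hypothesis, its limit is the exact solution, and the initial error is $e^{\mathcal O(L)}$. This proves the first claim. The second follows from (7) and the bounds after (8), since $C_5$ is large relative to $C_4$. ∎

The method explores a grid in $\mathcal B$ that includes the corners and has mesh $h\asymp L^{-C}$, for a large absolute constant $C$.

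1. Try every node with $\delta=1/2$, using $\bar k_j=2b$.
2. When a node is accepted for the first time, set $\bar k_j$ to the computed $k_j$ and try all neighboring nodes with this scaling.
3. At each accepted node with $\delta=e^{-C_0L}$, form
$$
\hat x=x^0+(1-\sqrt\delta)P_{\mathcal W^\perp}Y(\mu),\quad\hat\gamma=(1-\sqrt\delta)\gamma,\quad\hat\lambda=Q\hat x+c+D^T\hat\gamma. \tag{10}
$$
Return this point if $\hat x,\hat\lambda>0$ and $\hat x^T\hat\lambda\le\epsilon$.

The grid has $\mathcal O(L/h)^8$ nodes, and each is tried at most 17 times.

### C. Convergence with non-uniform perturbation

*Theorem 1:* Under Assumptions 1–3, the method performs at most $\mathcal O(L^{C'})$ linear solves and communication rounds, where $C'$ is an absolute constant and $L=\log(M\chi/\epsilon)+\mathcal O(1)$. With probability at least $1-\epsilon/M$, it returns a strictly feasible point of (1) with $\eta\le\epsilon$.

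The bound on the work is immediate from the size of the grid. To prove success, we show that the solution moves slowly in every coordinate near parameters that fit their own solution. Browder's theorem then links such parameters across $\mathcal B$. We begin with three probabilistic lemmas.

*Lemma 2:* Let $X\succeq0$ be $M\times M$, let $G$ be an $n\times M$ standard Gaussian matrix, and let $H=GXG^T$.

(i) If $\operatorname{rank}X\ge n$, then $\mathbb E(\det H)^2\le(n+1)^2(\mathbb E\det H)^2$, and $\det H\ge e^{-\mathcal O(L)}\mathbb E\det H$ w.h.p.

(ii) If $\operatorname{tr}\,rX(I+rX)^{-1}\ge n+l$ with $r>0$ and $l\ge L^2$, then $\|H^{-1}\|\lesssim r/l$ and $\operatorname{tr}H^{-1}\lesssim r$ w.h.p.

*Proof:* Take $X$ diagonal, and let $e_i$ be the elementary symmetric polynomials of its entries. By Cauchy–Binet, $\mathbb E\det H=n!\,e_n$. Moreover, $\det H/\mathbb E\det H$ is a convex combination of variables distributed as $Z=\prod_{i\le n}(Z_i/i)$, where the $Z_i$ are independent and chi-squared with $i$ degrees of freedom. We have

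$$
\mathbb EZ^2=(n+1)(n+2)/2,\qquad \mathbb EZ^{-1/4}=\textstyle\prod_{i\le n}(1+\mathcal O(1/i))\le M^{\mathcal O(1)}.
$$

Jensen's and Markov's inequalities give (i).

For (ii), append $\lfloor l\rfloor$ Gaussian rows to $G$, and let $\hat H$ be the resulting matrix. Samuels' theorem, with success probabilities $rX_{jj}/(1+rX_{jj})$, gives $e_{i-1}\le re_i$ for $i\le n+l$. Expanding in principal minors, for $t>0$,

$$
\mathbb E\det(H+tI)=n!\sum_i\frac{t^ie_{n-i}}{i!}\le e^{rt}\,\mathbb E\det H,
$$

and the same inequality holds for $\hat H$. Take $t=c'l/r$ with a small constant $c'$. By (i) and Markov's inequality, w.h.p. both $\log\det(I+tH^{-1})$ and $\log\det(I+t\hat H^{-1})$ are at most $rt+\mathcal O(L)\le2rt$.

Since $t/(s+t)\le\log(1+t/s)$, we get $\operatorname{tr}(\hat H+tI)^{-1}\le2r$. The unit vectors $v$ with $v^T\hat Hv\le t$ then form a set of Gaussian width at most $\sqrt{4rt}=2\sqrt{c'l}$. By orthogonal invariance, $H$ has the spectrum of the compression of $\hat H$ to an independent uniform subspace of codimension $\lfloor l\rfloor$. Gordon's theorem gives $H\succeq tI$ w.h.p. Finally, $t\operatorname{tr}H^{-1}\le2\log\det(I+tH^{-1})\le4rt$. ∎

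Let $\ell=\lceil L^3\rceil$. For $K=\operatorname{diag}(k)\succ0$, define $r_\pm(K)$ as the values of $r_\pm$ for which

$$
\textstyle\sum_jT_j^-=\max\{p-\ell,\tfrac1{10}\},\qquad\sum_jT_j^+=\min\{p+\ell,M-\tfrac1{10}\}. \tag{11}
$$

By monotonicity and homogeneity, $\log r_\pm(K)$ is 1-Lipschitz in $\log k$ for the maximum norm.

*Lemma 3:* Fix $K=\operatorname{diag}(k)\succ0$, a vector $u$, and nonzero orthogonal vectors $y,\mu$. Take $r_\pm=r_\pm(K)$ and $\kappa=\sum_jF_j^0$. Let $\mathcal W$ be uniform among the $p$-dimensional subspaces with $\mu\in\mathcal W$ and $y\in\mathcal W^\perp$. Define $\dot y\in\mathcal W^\perp$ and $\dot\mu\in\mathcal W$ by

$$
K^{-1/2}\dot y+K^{1/2}\dot\mu=u. \tag{12}
$$

Then w.h.p. there are numbers $\theta_1,\theta_2$ such that, with
$$
S_j=\theta_1^2(T_j^-)^2y_j^2/k_j+\theta_2^2(1-T_j^+)^2k_j\mu_j^2,
$$
we have

$$
\dot y_j^2/k_j\lessapprox u_j^2+\|u\|^2F_j^0/\kappa+S_j\quad\text{for all }j, \tag{13}
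$$

$$
\textstyle\sum_jS_j\lessapprox\|u\|^2,\qquad|\theta_1|\|y\|\lessapprox\|\dot y\|,\qquad|\theta_2|\|\mu\|\lessapprox\|\dot\mu\|. \tag{14}
$$

*Proof:* The two terms in (12) are orthogonal, so each has norm at most $\|u\|$. By (12), it suffices to prove (13) with $k_j\dot\mu_j^2$ on the left.

Let $V$ be the row space of a $p\times M$ standard Gaussian matrix $G$ with columns $g_j$. We may realize

$$
\mathcal W=(V\cap y^\perp)+\mathbb R\mu,\qquad\mathcal W^\perp=(V^\perp\cap\mu^\perp)+\mathbb Ry.
$$

Define $\theta_1,\theta_2$ by $\dot y-\theta_1y\in V^\perp$ and $\dot\mu-\theta_2\mu\in V$. The setting is symmetric under the exchange

$$
(V,K,y,\mu,p,r_\pm)\ \leftrightarrow\ (V^\perp,K^{-1},\mu,y,M-p,1/r_\mp).
$$

*Step 1: cases.* Call the instance *narrow* if $r_+\le2r_-$, and *wide* otherwise. A narrow instance has $\ell<p<M-\ell$ by (11). The identity $\kappa(1-r_-/r_+)=\sum_j(T_j^+-T_j^-)$ shows that a wide instance has $\kappa\le4\ell$.

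Call $j$ *rigid* if $r_+k_j\le2$, and *soft* if $r_-k_j\ge1/2$. If $j$ is neither, the instance is wide and $F_j^0\ge4/9$, so (13) follows from $\dot y_j^2/k_j\le\|u\|^2$.

By symmetry, it remains to treat the rigid indices and the bounds in (14) that involve $\theta_2$. If $p\ge M-\ell$, no index is rigid and the instance is wide. The bound for soft indices then does not use $\theta_2$ (see Step 4), so we may report $\theta_2=0$. Assume from now on that $p<M-\ell$, which gives $\kappa\ge\ell$.

*Step 2: leaving one column out.* In both the narrow and the wide case,

$$
\sum_j\frac{2r_+k_j}{1+2r_+k_j}\ge p+\ell+\frac12\sum_jT_j^+(1-T_j^+)\ge p+\frac\kappa4.
$$

By interlacing, a rank-one reduction of $K$ lowers the left side by at most one. Put $H=GKG^T$ and $H_j=H-k_jg_jg_j^T$. Lemma 2(ii) gives, w.h.p.,

$$
\|H^{-1}\|+\|H_j^{-1}\|\lesssim r_+/\kappa,\qquad\operatorname{tr}H_j^{-1}\lesssim r_+. \tag{15}
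$$

Applied to $K-K\mu\mu^TK/\mu^TK\mu$, it also gives

$$
\|v\|^2\lesssim(r_+/\kappa)\,\|K^{1/2}(\mu-G^Tv)\|^2\qquad\text{for all }v. \tag{16}
$$

For $z\in\operatorname{span}(K^{1/2}u,y,K\mu)$, put $v=H^{-1}Gz$ and $\nu=z-KG^Tv$. Then

$$
v=v^{(j)}+\nu_jH_j^{-1}g_j,\qquad v^{(j)}=H_j^{-1}\textstyle\sum_{i\ne j}g_iz_i.
$$

The vectors $v^{(j)}$ fill a space of dimension at most three that is independent of $g_j$. Hence w.h.p. $|g_j^Tv^{(j)}|\lesssim\sqrt L\|v^{(j)}\|$ for all such $z$. By (15), w.h.p. we also have $R_j:=g_j^TH_j^{-1}g_j\lesssim r_+$ and $\|H_j^{-1}g_j\|\lesssim r_+\sqrt{L/\kappa}$. Since $\kappa\ge L^3$,

$$
|g_j^Tv-R_j\nu_j|\lesssim\sqrt L\|v\|+L^{-1/2}r_+|\nu_j|. \tag{17}
$$

For rigid $j$, substitute $\nu_j=z_j-k_jg_j^Tv$. Using $R_j\ge0$ and absorbing the small multiple of $|g_j^Tv|$, we obtain

$$
|g_j^Tv|\lesssim\sqrt L\|v\|+r_+|z_j|. \tag{18}
$$

*Step 3: the part along $\mu$.* Let $\Pi$ be the orthogonal projector onto $K^{1/2}V$. By (12),

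$$
K^{1/2}\dot\mu=\Pi(u-\theta_1K^{-1/2}y)+\theta_2(I-\Pi)K^{1/2}\mu. \tag{19}
$$

The two terms are orthogonal, so each has norm at most $\|u\|$.

Take $z=K\mu$. Then $w:=(I-\Pi)K^{1/2}\mu=K^{1/2}(\mu-G^Tv)=K^{-1/2}\nu$, and (16) gives $\|v\|^2\lesssim r_+\|w\|^2/\kappa$. By (17), every $j$ satisfies

$$
|\mu_j|\lesssim(1/k_j+r_+)|\nu_j|+\sqrt L\|v\|.
$$

Multiply by $\sqrt{k_j}(1-T_j^+)$, square and sum. Since $\sum_jT_j^+(1-T_j^+)\le\kappa$, we get $\sum_j(1-T_j^+)^2k_j\mu_j^2\lesssim L\|w\|^2$. As $|\theta_2|\|w\|\le\|u\|$, this bounds the $\theta_2$ part of $\sum_jS_j$.

For rigid $j$ we have $F_j^0\asymp r_+k_j$ and $1-T_j^+\asymp1$. So (18) gives $\theta_2^2w_j^2\lesssim S_j+L\|u\|^2F_j^0/\kappa$.

*Step 4: the remaining part.* Take $z=K^{1/2}u-\theta_1y$. The first term of (19) is then $K^{1/2}G^Tv$, and (15) gives $\|v\|^2\lesssim r_+\|u\|^2/\kappa$. Let $j$ be rigid.

In the narrow case $T_j^-\asymp r_+k_j$, so (18) bounds $k_j(g_j^Tv)^2$ by the right side of (13). In the wide case,

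$$
k_j(g_j^Tv)^2\le\Pi_{jj}\|u\|^2\le k_jR_j\|u\|^2\lessapprox\|u\|^2F_j^0/\kappa,
$$

and $\theta_1$ is not needed. This proves (13).

*Step 5: size of the coefficients.* By symmetry it suffices to bound $\theta_1$ when $p>\ell$. Let $\bar y=y/\|y\|$. Rotate the rows of $G$ so that only the first has a component along $\bar y$. That row is $s\bar y+g$, where $s=\|G\bar y\|\ge1$ w.h.p. and $g$ is standard Gaussian in $y^\perp$.

The other rows span $V\cap y^\perp$ and determine $\dot y$, so $g$ is independent of $\dot y$. The equation $G(\dot y-\theta_1y)=0$ gives $\theta_1\|y\|=\bar y^T\dot y+g^T\dot y/s$. W.h.p. its absolute value is $\mathcal O(\sqrt L\|\dot y\|)$. ∎

In the application, $y$, $\mu$ and $K$ depend on $\mathcal W$. The next lemma shows that this dependence costs only a polynomial factor in probability.

*Lemma 4:* Fix $\pi$ and a continuous map $\mu\mapsto u(\mu)$. Under Assumption 3, w.h.p. the solution of (5), (6) either has $y=0$ or $\mu=0$, or satisfies the conclusion of Lemma 3 with $K=K':=\operatorname{diag}(k')$ and $u=u(\mu)$.

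*Proof:* First replace $y=Y(\mu)$ by $Y(\mu)-y=tg$, where $t>0$ and $g$ is an independent standard Gaussian vector. For fixed $\mathcal W$, the map $(\mu,y)\mapsto Y(\mu)-y$ is a diffeomorphism from $\mathcal W\times\mathcal W^\perp$ onto $\mathbb R^M$. Its absolute Jacobian is $\det(K'|_{\mathcal W})$, the determinant of the compression of $K'$ to $\mathcal W$.

Consider the rotation-invariant measure on triples $(\mathcal W,\mu,y)$ that is uniform in $\mathcal W$ and Lebesgue on $\mathcal W\times\mathcal W^\perp$. Relative to it, the solution has density equal to a function of $(\mu,y)$ times $\det(K'|_{\mathcal W})$. Given $(\mu,y)$, both $K'$ and $u$ are fixed. The conditional law of $\mathcal W$ is therefore that of Lemma 3, reweighted by $\det(K'|_{\mathcal W})$.

Let $B$ have as rows $\mu$ and $p-1$ independent standard Gaussian vectors in $y^\perp$. Its row space has the law of Lemma 3. Put

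$$
J=\det(BK'B^T)=\det(K'|_{\mathcal W})\det(BB^T).
$$

The last factor is invariant under orthogonal maps that fix $y$ and $\mu$, so reweighting by $J$ gives the same law of $\mathcal W$ as above. Taking the Schur complement of the first row shows that $J$ is a constant times a determinant covered by Lemma 2(i), with $n=p-1$. Hence $\mathbb EJ^2\le p^2(\mathbb EJ)^2$.

By Cauchy–Schwarz, a failure probability $f$ in Lemma 3 becomes at most $p\sqrt f$, uniformly in $t$. Where $y,\mu\ne0$, the set on which (13), (14) can be satisfied is closed, because (14) bounds $\theta_1,\theta_2$. The solution is continuous as $t\to0$, so Fatou's lemma completes the proof. ∎

We now specify which parameters fit their solution. Evaluate all quantities at the solution for $\pi$. Let $\Psi(\pi)\in\mathbb R^7$ have the components

* $\log\zeta+\log\dfrac{E_b+e^{-C_2L}}{E_a+e^{-C_2L}}$, truncated to $[-C_1L,C_1L]$;
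* $\log r_-(K)$ and $\log r_+(K)$, where $K=\operatorname{diag}(k_j)$;
* $\log\big(\min\{E+e^{-C_2L},\eta_0/200\}\big/\sum_j\tilde F_j^i\big)$, for $i=0,\dots,3$.

Since $a/(10M)\le r_\pm(K)\le10M/b$, the map $\Psi$ takes values in the box of $\tau$. It is Lipschitz with constant $e^{\mathcal O(L)}$. Call $\pi$ *regular* if $\|\tau-\Psi(\pi)\|_\infty\le2$.

At a regular point, $\sum_j\beta_j\le4e^2\eta_0/200<\eta_0/4$. Then (8) gives $E\le2\eta_0$ and $\|x\|_1+\|\lambda\|_1\le e^{3L}$. Also, some $j$ has $x_j\le x_j^0/2$ or $\lambda_j\le\lambda_j^0/2$. By (5) this forces $E\ge e^{-(C_0+C_1+6)L}\ge100e^{-C_2L}$. Consequently,

$$
\omega_i\textstyle\sum_j\tilde F_j^i\asymp E\quad(i=0,\dots,3),\qquad\sum_j\beta_j\asymp E. \tag{20}
$$

If the truncation in $\Psi$ changes nothing, then $E_a\asymp E_b\asymp E$, and we call $\pi$ *balanced*. Otherwise we call it *extreme*. In that case either $\log\zeta\ge C_1L-2$ and $E_a\le E_b$, or $\log\zeta\le-C_1L+2$ and $E_b\le E_a$.

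*Lemma 5:* W.h.p., at every $\pi\in\mathcal B$ with $\|\tau-\Psi(\pi)\|_\infty\le1$, the local Lipschitz constants of all $\log k_j$ and of $\Psi$ are $\lessapprox1$.

*Proof:* Fix $\pi$, and let a dot denote the derivative in one coordinate of $\pi$. We first show that w.h.p., if $\pi$ is regular, then $|\dot\rho_j|/\rho_j\lessapprox1$ for all $j$. The index $j$ is dropped in local formulas.

*Step 1: linearization.* Differentiating $x\lambda=\beta$ gives $\dot\lambda=-\rho'\dot x+m$, where $|m|\lesssim L\lambda$. With $P=q+\rho'$, the other equations of (5) give

$$
(a+P)\dot y+(1+bP)\dot\mu=m-P\dot b\mu-\dot ay,
$$

$$
(1+bP)\dot x=(1-\delta^2)\dot y+\dot b\mu-b\dot ay+bm.
$$

Dividing the first equation by $\sqrt{(a+P)(1+bP)}$ gives (12) with $K=K'$. The right side $u$ is a continuous function of $\mu$, and

$$
u_j^2\lessapprox\beta_j+ay_j^2+b\mu_j^2. \tag{21}
$$

At a regular point, (20) and (7) thus yield

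$$
a\|\dot y\|^2+b\|\dot\mu\|^2\le\|u\|^2\lessapprox E. \tag{22}
$$

The second equation, with $x^2=\beta/\rho$ and $k\ge b$, gives

$$
(\dot\rho_j/\rho_j)^2\lessapprox1+\frac{\sigma_j}{\beta_j}\Big(\frac{\dot y_j^2}{k_j}+ay_j^2+b\mu_j^2\Big). \tag{23}
$$

*Step 2: extreme points.* If $\log\zeta\ge C_1L-2$, then $a\ge e^{10L}$ and $b\le1/a$. Hence $|x-x^0|\le2\sqrt{E/a}\le1/(2\chi)$, and so $\rho\le e^{4L}$. This gives $k\asymp1/a$ and $\sigma\le\rho/a\le1/M$.

If $\log\zeta\le-C_1L+2$, we get in the same way $|\lambda-\lambda^0-q(x-x^0)|\le1/(2\chi)$. Then $\lambda+qx^0\ge1/(2\chi)$, and so $q+\rho\ge e^{-4L}$. This gives $k\asymp b$ and $\sigma\le1/(b(q+\rho))\le1/M$.

In both cases all $F_j^0$ are comparable, so $\beta_j\gtrsim E/M$ by (20). The right side of (23) is therefore $\lessapprox1$.

*Step 3: balanced points.* Here $y,\mu\ne0$, and we apply Lemma 4. By (7) and regularity, the quantities of Lemma 3 for $K'$ agree, up to powers of $L$, with those of Section III-A. By (14), (22) and $E_a\asymp E_b\asymp E$, we have $|\theta_1|+|\theta_2|\lessapprox1$.

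Let $\hat F_j^i$, for $i=1,2,3$, be $F_j^i$ with $(x_j^0,c_j)$ replaced by $(y_j,\mu_j)$. We claim that

$$
\hat F_j^i\lesssim F_j^i+\beta_j,\qquad F_j^i\lesssim\hat F_j^i+\beta_j. \tag{24}
$$

To see this, define $(y^*,\mu^*)$ by $y^*+b\mu^*=-x^0$ and $\mu^*+ay^*=-c$. Since $ab\le1/4$, replacing $(x^0,c)$ by $(y^*,\mu^*)$ changes each profile by at most a constant factor. Equations (5) read

$$
(1-\delta^2)(y-y^*)=(1+bq)x-b\lambda,\qquad(1-\delta^2)(\mu-\mu^*)=\lambda-(a+q)x.
$$

They imply $\sigma(y-y^*)^2/k+\sigma k(\mu-\mu^*)^2\lesssim\beta$. Together with $b\le k\le1/a$, this proves (24).

Put $\theta_3=1$. By (14) and $b\le k\le1/a$, we have $\theta_i^2\sum_j\hat F_j^i\lessapprox E$ for $i=1,2,3$. By (24) and (20), also $\theta_i^2\sum_j\tilde F_j^i\lessapprox E$; the added term $e^{-C_3L}$ is negligible. Now (20) gives $\theta_i^2\lessapprox\omega_i$, and (24) gives $\theta_i^2\hat F_j^i\lessapprox\beta_j$. Therefore

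$$
\sigma_j\big(S_j+ay_j^2+b\mu_j^2\big)\lessapprox\beta_j.
$$

Finally, $EF_j^0/\sum_iF_i^0\lesssim\beta_j$ by (20). Inserting (13) and (21) into (23) gives $|\dot\rho_j|/\rho_j\lessapprox1$.

*Step 4: all points at once.* Take a union bound over a net of $\mathcal B$ with spacing $e^{-\mathcal O(L)}$. Choose it so fine that $\tau-\Psi$ and the derivatives of $\log\rho$ change by at most one between any point and the nearest net point. The bound on $\dot\rho/\rho$ then holds wherever $\|\tau-\Psi\|_\infty\le1$.

It passes to $\log k_j$, $\log r_\pm(K)$ and $\log\sum_j\tilde F_j^i$. By (22), $|\dot E_a|+|\dot E_b|\lessapprox E$. This controls the last four components of $\Psi$, and also the first at balanced points. At extreme points the first component is locally constant. ∎

*Proof of Theorem 1:* Assume the event of Lemma 5, whose probability is at least $1-e^{-L}\ge1-\epsilon/M$. Let $h=L^{-C}$ be small enough relative to its Lipschitz bound. Starting from any point with $\tau=\Psi(\pi)$, a continuity argument shows that, within distance $h$ in the maximum norm, all points are regular and each $\log k_j$ changes by at most $0.1$.

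Browder's theorem gives a connected set of such fixed points that covers every value of $\delta$. The closed grid cells meeting this set have a connected union. Their edges therefore contain a path of regular nodes from $\delta=1/2$ to $\delta=e^{-C_0L}$, along which each $\log k_j$ changes by at most $0.2$ per edge.

At $\delta=1/2$ we have $b<k_j<4b$, so the first node is accepted by Lemma 1. By the same lemma and induction, every node of the path is accepted, unless the method has already returned a valid point.

Consider the last node. Whether it is balanced or extreme,

$$
\|ay\|+\|b\mu\|\lesssim\delta(\|y\|+\|\mu\|).
$$

By (5) and orthogonality, $\|y\|\le\|x-x^0\|$ and $\|\mu\|\le\|\lambda-\lambda^0-Q(x-x^0)\|$, so both are at most $e^{5L}$. Hence $x^T\lambda\asymp E\le\delta e^{11L}$. Moreover, the pair $(\hat x,\hat\lambda)$ of (10) differs from

$$
(1-\sqrt\delta)(x,\lambda)+\sqrt\delta\,(x^0,\lambda^0)
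$$

by at most $\delta e^{8L}$. For large $C_0$ it is therefore positive. It satisfies the equations in (2) by construction, and (8) gives $\hat x^T\hat\lambda\lesssim E+\sqrt\delta\,\eta_0$. For large $C_0$ the gap is at most $\epsilon$. ∎

If the start lies in $\mathcal N_s$, one can run the scheme of [4] whenever the method fails. The combination always succeeds, and its expected number of solves is still polylogarithmic.

### D. A lower bound for bounded perturbations

*Theorem 2:* Fix $\psi,\phi\in(0,1)$. For all large $M$ there are data with $x_j^0\lambda_j^0=1$ for all $j$ and $\chi\le M$ for which the following holds with probability at least $1/2$, when $D$ is a single standard Gaussian row. Every sequence of steps (3), (4), of size at most one, whose iterates lie in $\mathcal N_s$ and have $\eta\le\eta_0$, needs $\Omega(M^{1/6}/\log^3M)$ steps to reach $\eta\le1$.

*Proof:* Put $l=\log M$ and $n=\lfloor M^{1/6}/l^2\rfloor$. Take $n$ quadratic agents with $q_j=\bar q:=(nl)^{-2}$ and $x_j^0=1/\lambda_j^0=X$, where $\bar qX-1/X=1/l$. Thus $X\asymp n^2l$. The other agents are linear, with $x_j^0=\lambda_j^0=1$. Dual feasibility reads

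$$
\lambda_j=1+D_j\gamma\quad\text{(linear)},\qquad\lambda_j-\bar qx_j=D_j\gamma-1/l\quad\text{(quadratic)}.
$$

For large $M$, the following hold together with probability at least $1/2$:

* $\max_j|D_j|\le2\sqrt l$ and $|\sum_{\rm linear}D_j|\ge\sqrt M/10$;
* some linear agent has $D_j\ge1$ and another has $D_j\le-1$, which forces $|\gamma|\le1$;
* each of $[1,2]$ and $[-2,-1]$ contains the $D_j$ of at least $n/10$ quadratic agents;
* no interval of length $1/n$ contains the $D_j$ of more than $l$ quadratic agents.

Consider a feasible point with $\eta\le1$. Each quadratic agent has $\bar qx_j\le|D_j\gamma-1/l|+\sqrt{\bar q}$, so

$$
\textstyle\sum_{\rm quadratic}|D_j||x_j-X|\lesssim n^3l^3=o(\sqrt M).
$$

Since $Dx=Dx^0$, we get $\sum_{\rm linear}x_j\gtrsim\sqrt{M/l}$. Some linear agent must then have $\lambda_j\le1/2$, so $|\gamma|\ge1/(4\sqrt l)$. Suppose $\gamma>0$; the other sign is symmetric. Every quadratic agent with $D_j\in[1,2]$ now has $\lambda_j>\sqrt{\bar q}$, whereas $\lambda_j^0<\sqrt{\bar q}$.

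By (4), $\xi_j\le1/(\phi\psi)$. By (3) and positivity of $x_j$, one step multiplies $\lambda_j$ by at most $2+1/(\phi\psi)$. At the first iterate with $\lambda_j>\sqrt{\bar q}$, we thus have $\lambda_j\lesssim\sqrt{\bar q}$. Membership of $\mathcal N_s$ gives $\bar qx_j\lesssim\sqrt{\bar q}$ there, and hence $|D_j\gamma l-1|\lesssim1/n$.

For a given $\gamma$, this confines $D_j\in[1,2]$ to an interval of length $\mathcal O(1/n)$. One iterate can therefore serve only $\mathcal O(l)$ of the at least $n/10$ agents, and $\Omega(n/l)$ iterates are needed. ∎

### E. Conclusion

For separable convex QPs in standard form with a uniformly random coupling subspace, state-dependent perturbations and regularization reduce the number of linear solves to a polylogarithm of $M\chi/\epsilon$, for every rank of the coupling. The bounded perturbations of [4] can require polynomially many iterations in the same model.

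The result is theoretical. The grid search has a large exponent, and the dependence on $\log(\chi/\epsilon)$ is polynomial rather than linear. The bound thus improves on the earlier polynomial ones when $\log(\chi/\epsilon)$ is below a small power of $M$. Replacing the search by a direct update of the parameters, and treating agents with general local constraints, remain open.
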